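\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf\Large Burke's Theorem for Gated Infinite Server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the output of the synchronized gated $GI/GI/\infty$ queue, in which a batch is served in parallel and the gate reopens at the first arrival after the batch has left. For positive interarrival and service times with finite means, the stationary departure process is shown to be Poisson if and only if the arrivals are Poisson and the service times are uniform on an interval $[0,b]$. In that case, at every arrival rate $\lambda$, the number in the system is time reversible and Poisson distributed with mean $\lambda b$, the batch size is zero-truncated Poisson, and the mean wait at the gate is $b/2$. Open networks of such stations, with Poisson external arrivals and Markovian routing without immediate feedback, have product form. For the gated $M/GI/\infty$ queue without synchronization, under the same conditions on the service times, the departure process is never Poisson.
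\end{abstract}

\section{Introduction: The output of a gated parallel service system}

A gated infinite server queue works in stages. When the gate opens, everyone who is waiting enters service, each with a server of their own, and later arrivals are held outside. A customer departs on completing service, and the stage ends with the last departure of the batch. In the model of Browne et al.\ \cite{Browne1} the gate then reopens at once if anyone is waiting. In the {\em synchronized} model of Pinotsi and Zazanis \cite{PZ} it stays closed until the next arrival, who is admitted together with those already waiting.

Work on these systems has concentrated on two Markov chains, the number $K_n$ of customers served in the $n$th stage and the length $Y_n$ of that stage. For Poisson arrivals and no synchronization, stability under a finite mean service time is established in \cite{Aldous} and \cite{PZ04}. Uniform service times are treated in \cite{Browne2}, where the stationary law of $K_n$ is obtained by iterating an infinite linear system. Heavy traffic asymptotics are given by Tan and Knessl \cite{TK} and Lebedev \cite{Lebedev}. In \cite{PZ} the stationary laws of the gated $M/GI/\infty$ queue and of the synchronized gated $GI/M/\infty$ queue are expressed through infinite linear systems under light traffic conditions.

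We ask instead about the stream that leaves the system: {\em can the output of a gated infinite server queue be a Poisson process?} The output is Poisson for the $M/M/c$ queue (Burke \cite{Burke}) and for the ungated $M/GI/\infty$ queue (Mirasol \cite{Mirasol}). Converse results for classical queues are surveyed by Daley \cite{Daley}. Output theorems and product forms are also known for certain Markovian queues with batch service \cite{HT}, \cite{Martin}. A gated queue seems an unlikely candidate, since its departures come in bursts, and a synchronized one also stops serving while customers wait. We are not aware of earlier work on the question.

The answer is that there is exactly one such family among the synchronized systems. Assume that interarrival and service times are positive and have finite means. Then the stationary output is Poisson if and only if the arrivals are Poisson and the service times are uniform on some interval $[0,b]$ (Theorem \ref{th:converse}). With Poisson arrivals and no synchronization it is never Poisson (Theorem \ref{th:unsync}). Thus both the gate of \cite{PZ} and the service distribution of \cite{Browne2} are needed. We do not treat the unsynchronized gate with general renewal arrivals.

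Synchronization matters because it makes every stage begin with an arrival and end with a departure. A sample path read backwards is then again a sample path, with the waiting room and the service area exchanged. Section \ref{sec:uniform} shows that, for Poisson arrivals and uniform service times, the two paths are equally likely. This gives the stationary laws in closed form at every load, and a product form for networks. The use of time reversal for output theorems is due to Reich \cite{Reich}, and its use for networks is developed in Kelly \cite{Kelly}. A related reversal of whole paths, for the single server queue, appears in \cite{DMO}. Section \ref{sec:converse} proves the converse results by examining large clusters of departures. Three auxiliary arguments are given in the Appendix.

\section{The synchronized gated system and its time reversal}\label{sec:uniform}

Interarrival times $\{\tau_m\}$ and service times $\{\sigma_m\}$ are independent i.i.d.\ sequences with distribution functions $B$ and $G$. The following is in force throughout.

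\begin{assumption}\label{ass}
$B(0)=G(0)=0$, $\;\bE\tau_1=1/\lambda<\infty$, and $\bE\sigma_1<\infty$.
\end{assumption}

Suppose that an arrival at $T_0=0$ opens the gate and that $K_0$ customers, including this one, are admitted. Put $S_0=0$, $S_m=\tau_1+\cdots+\tau_m$, and $H(y):=\min\{m:S_m>y\}$. The first cycle is described by
\begin{equation}\label{cycle}
Y_0=\max(\sigma_1,\ldots,\sigma_{K_0}),\quad K_1=H(Y_0),\quad T_1=S_{K_1},\quad I_0=T_1-Y_0 .
\end{equation}
It consists of a {\em service stage}, with departures at $\sigma_1,\ldots,\sigma_{K_0}$, and a {\em waiting phase} of length $I_0>0$. The next cycle starts at $T_1$ with $K_1$ customers, and so on.

\begin{proposition}\label{prop:stat}
The Markov chain $\{K_n\}$ has a unique stationary distribution $\pi$. If $K$ has law $\pi$, then $\bE K<\infty$ and the mean cycle length is $\bE K/\lambda$.
\end{proposition}

The proof is in section \ref{app:stat}. Let $\bP^0$ be the law of the two-sided stationary sequence of cycles with $T_0=0$. The {\em stationary system} is the time-stationary version associated with it by Palm inversion \cite[Ch.~1]{BB}. Its gate opens at rate $\nu:=\lambda/\bE K$. If $\Xi_n$ denotes the sample path seen from $T_n$, Campbell's formula states that
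\begin{equation}\label{campbell}
\bE\sum_n\Phi(\Xi_n,-T_n)\;=\;\nu\int_{-\infty}^\infty\bE^0\Phi(\Xi_0,s)\,ds
\end{equation}
for every measurable $\Phi\ge0$. We write $D$ for the counting measure of departures. It has rate $\nu\,\bE K=\lambda$.

\subsection{The stationary state for uniform service times}\label{sec:state}

Let the arrivals be Poisson and the service times uniform on $[0,b]$. During a waiting phase the state $X(t)$ is the number $w\ge0$ of waiting customers. During a service stage it is a pair $(a,r)$ of finite, nonempty, increasing lists:
\begin{itemize}
\item $a$ lists the times elapsed since the arrivals of the current stage, {\em including the arrival that opened the gate};
\item $r$ lists the residual service times.
\end{itemize}
There are then $w=|a|-1$ customers waiting and $j=|r|$ in service, where $|\cdot|$ is the length of a list. The total length of the stage is $\max a+\max r<b$. The process $X$ is Markov. We write $x\mapsto x^*$ for the map that exchanges $a$ and $r$ and fixes the waiting states. It preserves the number $n=j+w$ of customers present.

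Define a measure $m=m_{\lambda,b}$ on the states by
\begin{equation}\label{m}
m(\{w\})=e^{-\lambda b}\frac{(\lambda b)^w}{(w+1)!},\qquad
m(da\,dr)=e^{-\lambda b}\,\frac{\lambda^{n}}{b}\,da\,dr
\quad\mbox{on }\max a+\max r<b .
\end{equation}
For given $j\ge1$ and $w\ge0$, the successive spacings of $a$ and of $r$ are $n+1$ positive numbers with sum less than $b$. This region has volume $b^{n+1}/(n+1)!$. Hence, for all $j,w\ge0$,
\begin{equation}\label{jw}
m(j\mbox{ in service},\ w\mbox{ waiting})\;=\;e^{-\lambda b}\frac{(\lambda b)^{j+w}}{(j+w+1)!}.
\end{equation}
There are $n+1$ pairs with $j+w=n$, so $m$ is a probability measure. It is clearly invariant under $x\mapsto x^*$.

\begin{theorem}\label{th:burke}
Suppose that arrivals are Poisson with any rate $\lambda>0$ and that service times are uniform on $[0,b]$. Then $m$ is the unique stationary distribution of $X$, and the stationary system has the following properties.
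\begin{itemize}
\item[(i)] The processes $\{X(-t)^*\}$ and $\{X(t)\}$ have the same finite dimensional distributions. In particular the number in the system is time reversible.
\item[(ii)] Departures form a Poisson process of rate $\lambda$, and those before $t$ are independent of $X(t)$.
\item[(iii)] The number in the system is Poisson with mean $\lambda b$. Given that it equals $n$, the number in service is uniform on $\{0,\ldots,n\}$.
\end{itemize}
\end{theorem}

In view of (\ref{jw}), this is the case of a single station in Theorem \ref{th:network} below.

\subsection{Networks of gated stations}

Consider $J$ synchronized gated stations, with service times at station $i$ uniform on $[0,b_i]$. The outside is labelled $0$. Customers enter station $j$ from outside in independent Poisson streams of rates $p_{0j}\ge0$. A customer leaving station $i$ moves to $j\in\{0,\ldots,J\}$ with probability $p_{ij}$, independently of everything else, where $p_{ii}=0$. An arrival of either kind, external or internal, opens the gate of a station that is in a waiting phase. Simultaneous moves, if any, are carried out in a fixed order.

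We assume that the network is open: every station can be reached from the outside, and the outside can be reached from every station. With $\lambda_0:=1$, the traffic equations
\[
\lambda_j=\sum_{i=0}^J\lambda_ip_{ij},\qquad j=1,\ldots,J,
\]
then have a unique solution, which is positive. The {\em reversed network} has the same stations and the parameters
\begin{equation}\label{rev}
p^*_{ji}:=\lambda_ip_{ij}/\lambda_j,\qquad 0\le i,j\le J,\ i\ne j .
\end{equation}
By the traffic equations it is an open network with the same $\lambda_i$ and the same total external arrival rate $\gamma:=\sum_jp_{0j}$.

\begin{theorem}\label{th:network}
The unique stationary distribution of the network state $X=(X_1,\ldots,X_J)$ is $\mathbf m:=m_{\lambda_1,b_1}\otimes\cdots\otimes m_{\lambda_J,b_J}$. In stationarity $\{X(-t)^*\}$ has the finite dimensional distributions of the stationary reversed network. The streams leaving the network from the various stations are independent Poisson processes with rates $\lambda_ip_{i0}$, and their past at time $t$ is independent of $X(t)$.
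\end{theorem}

\begin{proof}
Start the network with law $\mathbf m$ and fix $t>0$. Each customer makes finitely many moves, so almost surely there are finitely many moves in $[0,t]$. We compute the density of the trajectory on $[0,t]$ and then reverse it.

{\em Description of a trajectory.} Record the moves $i_l\to j_l$, $l=1,\ldots,L$, including those from and to the outside, and their epochs $0<t_1<\cdots<t_L<t$. For a station in a service stage at time $0$, record also the earlier arrival epochs of that stage. For a station in a service stage at time $t$, record also the later departure epochs of that stage. Thus every stage that meets $[0,t]$ is recorded in full. Finally, mark the stages and waiting phases of each station, and label each waiting phase by its number $w$ of waiting customers.

Apart from a null set, such a record is a trajectory precisely when, at each station $i$, stages and waiting phases alternate and the following rules hold.
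\begin{itemize}
\item[(a)] A stage begins with an arrival, ends with a departure, and has length less than $b_i$. These two events count as part of the stage.
\item[(b)] A waiting phase contains no arrival and no departure.
\item[(c)] If a waiting phase has label $w$, the stage before it contains $w+1$ arrivals and the stage after it contains $w+1$ departures, whenever these stages are recorded.
\end{itemize}
Replace each epoch $s$ by $t-s$ and each move $i\to j$ by $j\to i$, so that arrivals and departures are exchanged. This preserves (a)--(c), and it preserves Lebesgue measure on the recorded epochs. The new trajectory has state $X(t-s)^*$ at time $s$, except at the epochs of moves.

{\em Its density.} The variables that generate a trajectory are the initial state, the external arrivals, the routing choices, and the service times drawn at each opening. When a waiting phase $\varphi$ with label $w$ ends at station $i$, the $w+1$ ordered service times have the constant density
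\[
c(\varphi):=(w+1)!\,/\,b_i^{\,w+1}
\]
on the region where the largest is less than $b_i$. By (\ref{m}), the initial state of station $i$ contributes $e^{-\lambda_ib_i}\lambda_i^{n_i(0)}/b_i$, where $n_i(s)$ is the number present at time $s$. This is to be divided by $c(\varphi)$ if the station starts in a waiting phase $\varphi$.

Each recorded epoch is, up to sign, one of the continuous generating variables, or is a service time plus an earlier recorded epoch. The change of variables is therefore triangular, with Jacobian of modulus one. So the density of the record, on the set defined by (a)--(c), is
\begin{equation}\label{density}
e^{-\gamma t}\prod_{i=1}^J\frac{e^{-\lambda_ib_i}}{b_i}\;\times\;
\prod_{\varphi}c(\varphi)^{\,1-\mathbf 1(0\in\varphi)-\mathbf 1(t\in\varphi)}\;\times\;
\prod_{i=1}^J\lambda_i^{n_i(0)}\prod_{l=1}^Lp_{i_lj_l},
\end{equation}
where $\varphi$ ranges over the waiting phases of all stations that meet $[0,t]$.

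{\em Reversal.} The first two factors of (\ref{density}) are unchanged by the reversal. For the third, (\ref{rev}) gives
\[
\prod_i\lambda_i^{n_i(0)}\prod_lp_{i_lj_l}
=\prod_i\lambda_i^{n_i(0)}\prod_l\frac{\lambda_{j_l}}{\lambda_{i_l}}\,p^*_{j_li_l}
=\prod_i\lambda_i^{n_i(t)}\prod_lp^*_{j_li_l}.
\]
Hence the reversed trajectory has the law of the reversed network started from $\mathbf m$. In particular $X(t)^*$ has law $\mathbf m$, and so does $X(t)$. The exits in $[0,t]$ are the external arrivals of the reversed trajectory. These are independent Poisson streams of rates $p^*_{0i}=\lambda_ip_{i0}$, independent of its initial state $X(t)^*$. Since $t$ is arbitrary, only uniqueness remains, and this is proved in section \ref{app:empty}.
\end{proof}

\begin{remark}
The stationary numbers at the stations are independent and Poisson with means $\lambda_ib_i$. They are distributed as in the same network without gates and with all service times doubled.
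\end{remark}

\subsection{The number of customers served in a stage and the waiting time}

We return to a single station.

\begin{proposition}\label{prop:laws}
Under the hypotheses of Theorem \ref{th:burke}, the stationary batch size and stage length have the laws
\begin{equation}\label{laws}
\pi_k=\frac{(\lambda b)^k}{k!\,(e^{\lambda b}-1)},\quad k\ge1,
\qquad \bP^0(Y_0\le y)=\frac{e^{\lambda y}-1}{e^{\lambda b}-1},\quad 0\le y\le b .
\end{equation}
The stationary wait $W$ of a customer at the gate is distributed as $(U-E+E')\mathbf 1(U>E)$, where $U,E,E'$ are independent, $U$ is uniform on $[0,b]$, and $E,E'$ are exponential with rate $\lambda$. Moreover $\bE W=b/2$ for every $\lambda$.
\end{proposition}

\begin{proof}
Openings that admit $k$ customers occur at rate $\nu\pi_k=\lambda\,m(\{k-1\})$. This gives $\pi$ and $\nu=(1-e^{-\lambda b})/b$. Then $\bP^0(Y_0\le y)=\bE(y/b)^K$ gives the rest of (\ref{laws}).

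A Poisson arrival sees the stationary state. If the station is in a waiting phase, then $W=0$. Otherwise $W$ is the remaining length of the stage plus an independent exponential time. By (\ref{campbell}) the remaining length has the defective density $\nu\bP^0(Y_0>x)=(1-e^{-\lambda(b-x)})/b$ on $(0,b)$, which is also the density of $U-E$ there. Finally, the mean number waiting is $\lambda b/2$ by Theorem \ref{th:burke}(iii), and Little's formula gives $\bE W=b/2$.
\end{proof}

Successive batches are only weakly dependent, whatever the load.

\begin{proposition}\label{prop:spectrum}
Under the hypotheses of Theorem \ref{th:burke}, the transition matrix $P$ of $\{K_n\}$ is a self-adjoint, nonnegative, trace class operator on $\ell^2(\pi)$. Its eigenvalues on the orthogonal complement of the constants have sum
\[
\int_0^1\lambda b\,y(1-y)\,e^{-\lambda b\,y(1-y)}\,dy\;\le\;e^{-1}.
\]
In particular $0\le\mathrm{Corr}(h(K_0),h(K_n))\le e^{-n}$ under $\bP^0$ for every nonconstant $h\in\ell^2(\pi)$.
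\end{proposition}

\begin{proof}
Choose the unit of time so that $b=1$. Given $Y_0=y$, the variable $K_1-1$ is Poisson with mean $\lambda y$. Therefore
\[
P_{ij}=\int_0^1 i\,y^{i-1}\frac{(\lambda y)^{j-1}}{(j-1)!}e^{-\lambda y}dy,\qquad
\pi_iP_{ij}=\frac{\lambda}{e^\lambda-1}\int_0^1\frac{(\lambda y)^{i-1}}{(i-1)!}\frac{(\lambda y)^{j-1}}{(j-1)!}e^{-\lambda y}dy .
\]
The second array is a Gram matrix, so $P$ is self-adjoint and nonnegative. Its trace is
\[
\sum_iP_{ii}=\int_0^1(1+\lambda y^2)e^{-\lambda y(1-y)}dy
=\Big[ye^{-\lambda y(1-y)}\Big]_0^1+\int_0^1\lambda y(1-y)e^{-\lambda y(1-y)}dy .
\]
The bracket equals $1$, the eigenvalue of the constants, and $ue^{-u}\le e^{-1}$.
\end{proof}

\begin{remark}
The laws (\ref{laws}) also occur in population genetics, as the equilibrium number of lines in the ancestral selection graph and as the fixation probability under selection. See Kluth and Baake \cite{KB}, where the Poisson relation between them appears as well.
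\end{remark}

\section{The synchronized gated $GI/GI/\infty$ system -- Poisson departures}\label{sec:converse}

We now let $B$ and $G$ be arbitrary, subject to Assumption \ref{ass}. Neither is assumed to have a density.

\begin{theorem}\label{th:converse}
The departure process of the stationary synchronized gated $GI/GI/\infty$ system is Poisson if and only if $B$ is exponential and $G$ is uniform on $[0,b]$ for some $b\in(0,\infty)$.
\end{theorem}

Sufficiency is contained in Theorem \ref{th:burke}. In sections \ref{sec:G} and \ref{sec:B} we suppose that $D$ is Poisson, necessarily with rate $\lambda$, and identify first $G$ and then $B$.

\subsection{The service time distribution}\label{sec:G}

Write $(x)_k=x(x-1)\cdots(x-k+1)$. For a random variable $Z$ with nonnegative integer values put
\[
\kappa(Z):=\limsup_{z\to\infty}z^{-1}\log\bE z^Z\;\in[0,\infty].
\]
This equals the mean when $Z$ is Poisson. It is monotone for the stochastic order and subadditive over independent sums. For $\epsilon>0$ let
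\[
g_\epsilon(s):=\big(G(s+\epsilon)-G(s)\big)/\epsilon,
\]
a bounded probability density on the real line. The first lemma says that large batches must be rare, since otherwise they would produce too many clusters of departures.

\begin{lemma}\label{le:upper}
$\kappa(K)\le\lambda/\Vert g_\epsilon\Vert_\infty$ for every $\epsilon>0$. In particular $\kappa(K)<\infty$.
\end{lemma}

\begin{proof}
The expected number of ordered $k$-tuples of distinct customers departing in $(0,\epsilon]$ is $(\lambda\epsilon)^k$. Keep only the tuples served in a single stage. By (\ref{campbell}),
\[
\nu\,\bE(K)_k\int_{-\infty}^\infty\big(G(s+\epsilon)-G(s)\big)^kds\;\le\;(\lambda\epsilon)^k ,
\]
that is, $\nu\,\bE(K)_k\le(\lambda/\Vert g_\epsilon\Vert_k)^k$. Now $\Vert g_\epsilon\Vert_k\to\Vert g_\epsilon\Vert_\infty$ as $k\to\infty$. So for every $c>\lambda/\Vert g_\epsilon\Vert_\infty$ there is a constant $C$ with $\bE(K)_k\le Cc^k$ for all $k\ge0$. For $z>1$ we obtain
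\[
\bE z^K=\sum_{k=0}^\infty\bE(K)_k\frac{(z-1)^k}{k!}\le Ce^{c(z-1)} . \qedhere
\]
\end{proof}

The second lemma says that clusters of arrivals cannot be too rare, since they have to supply the clusters of departures.

\begin{lemma}\label{le:lower}
$\kappa(H(y))\ge\lambda y$ for every $y>0$.
\end{lemma}

\begin{proof}
Let $z>1$ and $\ell>0$, and sum $z^{D(s,s+\ell]}$ over the departure epochs $s\in(0,1]$. Since $D$ is Poisson, the sum has mean $\lambda e^{\lambda\ell(z-1)}$. Computing the same mean by (\ref{campbell}) gives
\begin{equation}\label{palm}
e^{\lambda\ell(z-1)}=\frac1{\bE K}\,\bE^0\sum_{i=1}^{K_0}z^{D(\sigma_i,\sigma_i+\ell]} .
\end{equation}
A customer who departs in $(\sigma_i,\sigma_i+\ell]$ belongs to one of the batches admitted at $T_0$ and $T_1$, or arrives in $(T_1,T_1+\ell]$. The number of these arrivals is independent of $(K_0,K_1)$ and is distributed as $H(\ell)-1$. Also $K_1=\max_{i\le K_0}H(\sigma_i)$, so
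\[
\bE^0[z^{K_1}\mid K_0]\le K_0\,\bE z^{H(\sigma_1)}\le K_0\,\bE z^K ,
\]
where the last inequality holds because $K_1\ge H(\sigma_1)$ and $K_1$ has law $\pi$. Since $\bE K\ge1$ and $K^2\le3^K$, (\ref{palm}) yields
\[
e^{\lambda\ell(z-1)}\le\bE(3z)^K\;\bE z^K\;\bE z^{H(\ell)} .
\]
Hence $\lambda\ell\le4\kappa(K)+\kappa(H(\ell))$. By the renewal property, $H(ny)$ is stochastically smaller than a sum of $n$ independent copies of $H(y)$. Thus $\lambda ny\le4\kappa(K)+n\kappa(H(y))$. Divide by $n$ and let $n\to\infty$, using $\kappa(K)<\infty$.
\end{proof}

\begin{proposition}\label{prop:G}
$G$ is uniform on an interval $[0,b]$, and $B(\epsilon)>0$ for all $\epsilon>0$.
\end{proposition}

\begin{proof}
Let $b:=\sup\{y:G(y)<1\}\in(0,\infty]$. For $0<y<b$ we have $\bE z^K\ge(1-G(y))\,\bE z^{H(y)}$, so $\kappa(K)\ge\lambda y$ by Lemma \ref{le:lower}. Together with Lemma \ref{le:upper} this gives
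\begin{equation}\label{squeeze}
\lambda b\;\le\;\kappa(K)\;\le\;\lambda/\Vert g_\epsilon\Vert_\infty\qquad\mbox{for all }\epsilon>0 .
\end{equation}
Hence $b<\infty$ and, by right continuity, $G(s+\epsilon)-G(s)\le\epsilon/b$ for all $s$ and $\epsilon$. Since $G(0)=0$ and $G(b)=1$, this forces $G(y)=y/b$ on $[0,b]$. If $B(\epsilon)=0$ for some $\epsilon>0$, then $H(y)$ is bounded, which contradicts Lemma \ref{le:lower}.
\end{proof}

\subsection{The interarrival time distribution}\label{sec:B}

Choose the unit of time so that $b=1$. Clusters of departures that follow a gap of given length determine the joint law of a waiting phase and the next batch.

\begin{lemma}\label{le:joint}
For $j=0,1,\ldots$ and $x\ge0$,
\begin{equation}\label{joint}
\nu\,\bP^0(K_1=j+1,\ I_0>x)\;=\;e^{-\lambda(1+x)}\frac{\lambda^{j+1}}{(j+1)!}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k\ge1$ and $t\ge0$. Since $D$ is Poisson,
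\[
\bE\big[(D(0,\epsilon])_k\,;\ D(-t,0]=0\big]=(\lambda\epsilon)^ke^{-\lambda t}.
\]
The left side counts $k$-tuples of departing customers. Tuples that involve more than one stage contribute $O(\epsilon^{k+1})$ as $\epsilon\to0$, by Lemma \ref{le:mixed} of the Appendix. That lemma applies because $\kappa(K)<\infty$, so that $K$ has all moments.

Consider next a stage that opens at time $-s$ with $0<s<1-\epsilon$. By stationarity we may call its batch size $K_1$ and the preceding waiting phase $I_0$. Any $k$ specified customers of the batch all depart in $(0,\epsilon]$ with probability $\epsilon^k$. Each of the others avoids $(-t,0]$ with probability $1-s\wedge t$. The earlier stages avoid $(-t,0]$ exactly when $I_0\ge t-s$, and the later stages begin after time $0$. The remaining values of $s$ that can contribute form a set of length $2\epsilon$ and add $O(\epsilon^{k+1})$. Applying (\ref{campbell}), dividing by $\epsilon^k$, and letting $\epsilon\to0$, we obtain
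\begin{equation}\label{cluster}
\nu\int_0^1\bE^0\big[(K_1)_k\,(1-s\wedge t)^{K_1-k}\,;\ I_0>t-s\big]\,ds\;=\;\lambda^ke^{-\lambda t}.
\end{equation}
(Making the inequality for $I_0$ strict affects only countably many $s$.)

For $x\ge0$ define the entire function of $z$
\[
\Psi(z,x):=\nu\,\bE^0\big[K_1z^{K_1-1}\,;\ I_0>x\big]-\lambda e^{\lambda(z-1-x)} .
\]
For $t=0$, (\ref{cluster}) reads $\nu\,\bE(K)_k=\lambda^k$, which says that $\Psi(\cdot,0)\equiv0$. It follows that, for $s>t$, the integrand of (\ref{cluster}) multiplied by $\nu$ equals $\lambda^ke^{-\lambda t}$. What remains of (\ref{cluster}) is
\[
\int_0^{t\wedge1}\partial_z^{k-1}\Psi(1-s,\,t-s)\,ds=0,\qquad k=1,2,\ldots .
\]
So the entire function $z\mapsto\int_0^{t\wedge1}\Psi(z-s,t-s)\,ds$ has zero Taylor series at $z=1$ and vanishes identically. Taking $z=c+t$ and $x=t-s$ gives
\[
\int_{(t-1)^+}^t\Psi(c+x,x)\,dx=0\qquad\mbox{for all real $c$ and all }t\ge0 .
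\]
Thus $\int_0^t\Psi(c+x,x)\,dx$ vanishes for $t\le1$, and then by induction for all $t$. The integrand is right continuous in $x$, so it vanishes too. Since $c$ is arbitrary, $\Psi\equiv0$, and the coefficient of $z^j$ gives (\ref{joint}).
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{th:converse}]
By (\ref{joint}) with $x=0$ we have $\nu\,\bE y^K=e^{\lambda(y-1)}-e^{-\lambda}$. So $Y_0$ has density $\lambda e^{\lambda(y-1)}/\nu$ on $[0,1]$. By (\ref{cycle}), the event in (\ref{joint}) is $\{S_j\le Y_0,\ S_{j+1}>Y_0+x\}$, and $Y_0$ is independent of $\{S_m\}$. Put
\[
q(x):=e^{\lambda x}\big(1-B(x)\big),\qquad \omega_j(u):=\bE\big[e^{\lambda S_j}\,;\ S_j\le1-u\big].
\]
Integrating over $u=Y_0-S_j$, we find that the left side of (\ref{joint}) equals
$\lambda e^{-\lambda(1+x)}\int_0^1q(u+x)\omega_j(u)\,du$. Therefore
\begin{equation}\label{conv}
\int_0^1q(u+x)\,\omega_j(u)\,du=\frac{\lambda^j}{(j+1)!},\qquad x\ge0 .
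\end{equation}
For $j=0$ this says $\int_x^{x+1}q=1$. Hence the right continuous function $q$ has period $1$ and mean $1$. Let $\hat q_n$ be its Fourier coefficients. The case $j=1$ of (\ref{conv}) gives
\[
\hat q_n\int_0^1\omega_1(u)e^{2\pi inu}du=0,\qquad n\ne0 .
\]
The imaginary part of the integral is
\[
\frac1{2\pi n}\,\bE\big[e^{\lambda\tau_1}(1-\cos2\pi n\tau_1)\,;\ \tau_1\le1\big].
\]
This is nonzero because $\bP(0<\tau_1<1/|n|)>0$ by Proposition \ref{prop:G}. So $\hat q_n=0$ for all $n\ne0$. Thus $q\equiv1$, and $B$ is exponential.
\end{proof}

\subsection{The gated $M/GI/\infty$ system without synchronization}

Now let arrivals be Poisson, and let the gate reopen at the end of a stage if anyone is waiting. Otherwise the next arrival starts a stage alone, as in \cite[Section 2]{PZ}. Given $Y_0$, the batch size $K_1$ is the larger of $1$ and a Poisson variable with mean $\lambda Y_0$. Proposition \ref{prop:stat} holds with the same proof, and so does (\ref{campbell}).

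\begin{theorem}\label{th:unsync}
If $G(0)=0$ and $\bE\sigma_1<\infty$, the departure process of the stationary unsynchronized gated $M/GI/\infty$ system is not Poisson, for any $\lambda>0$.
\end{theorem}

\begin{proof}
Suppose that it is Poisson. The proof of Lemma \ref{le:upper} applies unchanged. The description of $K_1$ gives $\kappa(K)\ge\lambda y$ whenever $G(y)<1$. So (\ref{squeeze}) holds, and $G$ is uniform, say on $[0,1]$.

Consider a typical departure, conditioned on the event $F$ that the preceding interdeparture time exceeds $1$. Service times are less than $1$, so this is the first departure of its stage, and the stage did not start at a departure epoch. It therefore followed a waiting phase and served a single customer. The event $F$ is determined by that waiting phase and by the service time $\sigma$ of this customer. Given these, the number waiting at the departure is Poisson with mean $\lambda\sigma$, and they all enter service at once.

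The conditional probability of another departure within time $\epsilon$ is thus at most $\lambda\epsilon\,\bE[\sigma\mid F]+\lambda\epsilon^2$, where the second term covers the case in which nobody is waiting. For a Poisson process this probability is $1-e^{-\lambda\epsilon}$. Since $\bE[\sigma\mid F]<1$, we have a contradiction for small $\epsilon$.
\end{proof}

\section{Appendix}

\subsection{The stationary batch size}\label{app:stat}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
The laws of $\max(\sigma_1,\ldots,\sigma_k)$, $k\ge1$, are mutually absolutely continuous. Hence the set $\{j:\bP(K_1=j\mid K_0=k)>0\}$ does not depend on $k$. The chain enters this set in one step and is irreducible on it. The renewal function satisfies $\bE H(y)\le C(1+y)$ for some $C$, so
\[
\bE[K_1\mid K_0=k]\le C\Big(1+\int_0^\infty\big(1-G(y)^k\big)dy\Big)=o(k).
\]
The last step is dominated convergence, with $(1-G^k)/k\le1-G$. Thus $V(k)=2k$ satisfies $\bE[V(K_1)\mid K_0=k]\le V(k)-k$ outside a finite set, and the left side is finite everywhere. The Foster--Lyapunov criterion \cite[Ch.~14]{MT} gives positive recurrence and $\bE K<\infty$. Since $(T_0,T_1]$ contains $K_1$ arrivals, Wald's identity gives the mean cycle length.
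\end{proof}

This is a drift argument of the kind used in \cite{PZ04} for Poisson arrivals.

\subsection{Uniqueness of the stationary distribution of the network}\label{app:empty}

We show that the empty state is reached with positive probability from every state. It has an exponential holding time, so the process observed at the epochs of an independent Poisson process is then $\psi$-irreducible. Such a chain has at most one invariant probability measure \cite[Ch.~10]{MT}.

The customers initially present make finitely many moves. So, with positive probability, all stations reach a waiting phase before the first external arrival. If the network is not then empty, choose a path without repeated stations from the outside to an occupied station, and let $i$ be the first occupied station on it. A single customer who follows this path leaves the earlier stations empty and opens the gate at $i$.

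Now fix a path without repeated stations from $i$ to the outside. With positive probability there is no further external arrival while the following takes place. All customers released on this path follow it. Further, at each station after $i$, the service times are shorter than all the gaps between the arrivals coming from the preceding station. Every such arrival then finds a waiting phase, so every station on the path ends up empty. No empty station has become occupied, and all stations are again in a waiting phase. After at most $J$ repetitions the network is empty. \qed

\subsection{Clusters of departures from different stages}

\begin{lemma}\label{le:mixed}
In the stationary synchronized system let $G$ be uniform on $[0,1]$, and let $K$ have all moments. For fixed $k$, the expected number of ordered $k$-tuples of distinct customers who depart in $(0,\epsilon]$ and are not all served in the same stage is $O(\epsilon^{k+1})$ as $\epsilon\to0$.
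\end{lemma}

\begin{proof}
Let $\epsilon<1$, and assign each tuple to the earliest stage that it involves. By (\ref{campbell}) the expectation equals $\nu\int_{-\epsilon}^1\bE^0Z(s)\,ds$, where $Z(s)$ counts the tuples of this kind that depart in $(s,s+\epsilon]$ and are assigned to stage $0$. Number the customers in order of arrival, starting with the batch admitted at $T_0$. The members of such a tuple are among the first $M:=K_0+H(2)$ customers. Moreover $Z(s)=0$ unless $(s,s+\epsilon]$ contains one of the epochs $S_1,\ldots,S_{H(2)}$, because the gate must open between two of the departures.

Condition on $K_0$ and $\{S_m\}$. The epoch at which a customer enters service is then a function of the service times of customers with smaller numbers. Given those service times, the customer departs in $(s,s+\epsilon]$ with probability at most $\epsilon$. By successive conditioning, any $k$ specified customers all do so with probability at most $\epsilon^k$. There are at most $M^k$ tuples, and the relevant values of $s$ form a set of measure at most $M\epsilon$. The expectation is therefore at most $\nu\,\epsilon^{k+1}\bE^0M^{k+1}$. This moment is finite, since $K$ and the renewal count $H(2)$ have all moments.
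\end{proof}

\begin{thebibliography}{99}

\bibitem{Aldous} D.\ Aldous, M.\ Miyazawa and T.\ Rolski (2001). On the Stability of a Batch Clearing System with Poisson Arrivals and Subadditive Service Times. {\em Journal of Applied Probability} {\bf 38}, 621--634.

\bibitem{BB} F.\ Baccelli and P.\ Br\'emaud (2003). {\em Elements of Queueing Theory}, 2nd ed. Springer.

\bibitem{Browne1} S.\ Browne, E.\ G.\ Coffman Jr., E.\ N.\ Gilbert and P.\ E.\ Wright (1992). Gated, Exhaustive, Parallel Service. {\em Probability in the Engineering and Informational Sciences} {\bf 6}, 217--239.

\bibitem{Browne2} S.\ Browne, E.\ G.\ Coffman Jr., E.\ N.\ Gilbert and P.\ E.\ Wright (1992). The Gated Infinite-Server Queue: Uniform Service Times. {\em SIAM Journal on Applied Mathematics} {\bf 52}, 1751--1762.

\bibitem{Burke} P.\ J.\ Burke (1956). The Output of a Queuing System. {\em Operations Research} {\bf 4}, 699--704.

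\bibitem{Daley} D.\ J.\ Daley (1976). Queueing Output Processes. {\em Advances in Applied Probability} {\bf 8}, 395--415.

\bibitem{DMO} M.\ Draief, J.\ Mairesse and N.\ O'Connell (2005). Queues, Stores, and Tableaux. {\em Journal of Applied Probability} {\bf 42}, 1145--1167.

\bibitem{HT} W.\ Henderson and P.\ G.\ Taylor (1990). Product Form in Networks of Queues with Batch Arrivals and Batch Services. {\em Queueing Systems} {\bf 6}, 71--88.

\bibitem{Kelly} F.\ P.\ Kelly (1979). {\em Reversibility and Stochastic Networks}. Wiley.

\bibitem{KB} S.\ Kluth and E.\ Baake (2013). The Moran Model with Selection: Fixation Probabilities, Ancestral Lines, and an Alternative Particle Representation. arXiv:1306.2772.

\bibitem{Lebedev} A.\ V.\ Lebedev (2003). The Gated Infinite-Server Queue with Unbounded Service Times and Heavy Traffic. {\em Problems of Information Transmission} {\bf 39}, 309--316.

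\bibitem{Martin} J.\ B.\ Martin (2009). Batch Queues, Reversibility and First-Passage Percolation. {\em Queueing Systems} {\bf 62}, 411--427.

\bibitem{MT} S.\ P.\ Meyn and R.\ L.\ Tweedie (2009). {\em Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

\bibitem{Mirasol} N.\ M.\ Mirasol (1963). The Output of an $M/G/\infty$ Queuing System is Poisson. {\em Operations Research} {\bf 11}, 282--284.

\bibitem{PZ04} D.\ Pinotsi and M.\ A.\ Zazanis (2004). Stability Conditions for Gated $M/G/\infty$ Queues. {\em Probability in the Engineering and Informational Sciences} {\bf 18}, 103--110.

\bibitem{PZ} D.\ Pinotsi and M.\ A.\ Zazanis (2026). Gated Infinite Server Queues in Light Traffic. arXiv:2603.20078.

\bibitem{Reich} E.\ Reich (1957). Waiting Times When Queues are in Tandem. {\em Annals of Mathematical Statistics} {\bf 28}, 768--773.

\bibitem{TK} X.\ Tan and C.\ Knessl (1994). Heavy Traffic Asymptotics for a Gated, Infinite-Server Queue with Uniform Service Times. {\em SIAM Journal on Applied Mathematics} {\bf 54}, 1768--1779.

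\end{thebibliography}
\end{document}
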